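\documentclass[conference,onecolumn,10pt]{IEEEtran}
\usepackage{cite,amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{ass}{Assumption}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Landauer's Limit for Molecular Communication\\
through Ideal and Non-Ideal Lattice Solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Molecular communication can operate at the Landauer energy, $kT$ per nat, when molecules are handed directly to the receiver. We ask whether it can still do so when terminals of bounded size signal across a three-dimensional solution, modeled as a lattice gas in contact with a bath. If the solution is ideal, it cannot: for any local reversible kinetics in which neighbors trade places, and for any code and any machinery in the terminals, the free energy per nat grows at least as a positive power of the distance. For plain diffusion, with terminals that emit unexamined molecules from mixed reservoirs, the optimal cost has the order of the squared distance. In contrast, in a binary solution with any nonzero interaction between neighboring solute molecules, the infimum of the cost is exactly $kT$ at every distance. For weak interactions, a rate exponentially small in the distance is necessary and sufficient to come close to this value.
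\end{abstract}

\section{Introduction}

A cell that signals with molecules has to push its surroundings out of equilibrium, and it pays for this in free energy. The natural benchmark for the cost is the Landauer energy of $kT$ per nat \cite{Landauer61}. Eckford, Kuznets-Speck, Hinczewski and Thomas \cite{Eckford18} showed that a transmitter made of two reservoirs of a dilute, ideal solution meets this benchmark. In their system every molecule is delivered to the receiver, and they asked what diffusion would do to the cost.

Earlier work points in two directions. Landauer argued that communication needs no dissipation if the carrier is guided by slowly varying potentials \cite{Landauer96}, and a bit can be copied reversibly between systems in contact \cite{Bennett82,Ouldridge17}. On the other hand, Bryant and Machta \cite{Bryant23} found that diffusive signaling in three dimensions has a cost proportional to the squared distance. Their calculation assumes weak signals, linear response, and a particular sender and sensor. Bounds from stochastic thermodynamics \cite{Lahiri16,Tasnim23,Freitas26} concern an input that acts directly on the output system, and so do not address distance. We know of no earlier bound that covers interacting or reacting molecules together with arbitrary terminals.

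In this paper we show that the answer turns on the assumption of an ideal solution. Our medium is a three-dimensional lattice solution with finitely many species and local reversible kinetics. The terminals act on bounded regions at distance $r$, and are otherwise unrestricted. There are three results.
\begin{itemize}
\item Suppose the interaction energies vary by $\varepsilon kT$, with $\varepsilon\le 1/100$. For large $r$, communication at rate $R$ dissipates, per nat, at least a constant times $kT\min\{r^\alpha,\,R(24\varepsilon)^{-r}\}$, where $\alpha>0$ (Theorem~\ref{thm:converse}). In an ideal solution the bound is $r^\alpha$ at every rate.
\item In a binary solution with any nonzero solute--solute interaction, the least cost per nat is exactly $kT$, at every distance. If the interaction is weak, the excess at small $R$ is at most $kT\,R(C/\varepsilon)^{12r}$, which has the same form as the lower bound (Theorem~\ref{thm:landauer}).
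\item For plain diffusion in an ideal binary solution, away from the walls, the cost grows faster than linearly in $r$. For terminals that draw from reservoirs as in \cite{Eckford18}, it has order exactly $r^2$, with no assumption of weak signals (Theorem~\ref{thm:plain}).
\end{itemize}

The main step is to show that dissipation stays near the terminals, whatever they do, while information can cross the space between them only by dissipating there or by using equilibrium correlations. The first statement is an entropic analogue of Saint-Venant's principle \cite{Toupin65}. We prove it by applying the entropy flux method of Holley and Stroock \cite{Holley77} (see also \cite{Marcovici26}) to a conditional relative entropy, and then using Widman's hole-filling argument \cite{Widman71}.

\section{Physical Model and Concepts}

\subsection{The solution}

The container is a finite box $V\subset\Z^3$. We write $|x|$ for the maximum norm and $Q(x,n)=\{y:|y-x|\le n\}$. Each site $x\in V$ holds one molecule, whose species $\eta_x$ belongs to a finite set that includes the solvent. The equilibrium law is
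\begin{equation}
\gamma(\eta)\;\propto\;\prod_{x\in V}c(\eta_x)\prod_{xy}e^{-u(\eta_x,\eta_y)} .
\end{equation}
Here $c(\cdot)$ is a positive probability vector, the second product is over nearest neighbors in $V$, and $u$ is a symmetric interaction energy in units of $kT$. Put
\begin{equation}
\varepsilon=\max u-\min u .
\end{equation}
The solution is {\em ideal} if $\varepsilon=0$, and $c(\cdot)$ then gives the mole fractions. A {\em regular solution} has two species, solvent $0$ and solute $1$, with $u(1,1)=-J$ and all other entries zero. For it, $\varepsilon=|J|$.

\subsection{Diffusion and reaction}

A {\em bond} is a nearest-neighbor pair in $\Z^3$ that meets $V$. It is a {\em wall bond} if only one of its endpoints is in $V$. Each bond $e$ changes the molecules at its endpoints, taking $\eta$ to $\eta'$ at rate $w_e(\eta,\eta')$.

\begin{ass}\label{ass:kinetics}
There are an integer $\ell\ge1$ and a number $\kappa>0$ such that, for every bond $e$:
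(i) $w_e\le1$, and $w_e$ depends only on sites within distance $\ell$ of $e$;
(ii) $\gamma(\eta)w_e(\eta,\eta')=\gamma(\eta')w_e(\eta',\eta)$;
(iii) the two molecules on $e$ trade places at rate at least $\kappa$, or, if $e$ is a wall bond, the outside bath replaces its molecule by each species at rate at least $\kappa$.
\end{ass}

This allows reversible reactions, catalysis, and rates that vary from place to place. By {\em plain diffusion} we mean the following special case. The solution is binary and ideal, with solute mole fraction $c$. Neighbors trade places at rate 1, each wall bond replaces its molecule by an equilibrium sample at rate 1, and there are no other moves.

\subsection{Entropy production}

If a system has law $\mu$, a jump mechanism with rates $w$ produces entropy, in units of $k$, at the rate \cite{Schnakenberg76}
\begin{equation}\label{eqn:EP}
\frac12\sum_{\omega,\omega'}\big(\mu(\omega)w(\omega,\omega')-\mu(\omega')w(\omega',\omega)\big)
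\log\frac{\mu(\omega)w(\omega,\omega')}{\mu(\omega')w(\omega',\omega)}\;\ge\;0 .
\end{equation}
The contributions of different mechanisms add. An instantaneous operation contributes a nonnegative amount that depends on its implementation, and a permutation of states contributes zero.

\section{Communication Model}

\subsection{Terminals and protocols}

The transmitter occupies $A=Q(a,\ell)$ and the receiver occupies $B=Q(b,\ell)$. Their distance is $r=|a-b|$. We assume that $Q(a,2\ell+1)$ and $Q(b,2\ell+1)$ are disjoint subsets of $V$. The terminals control the bonds contained in $A$ or $B$. All other bonds, called {\em medium bonds}, run at their rates $w_e$.

The message $M$ and the internal states $S_A,S_B$ of the terminals take values in arbitrary finite sets. At time 0 the system is in equilibrium: $M,S_A,S_B,\eta$ are independent, and $\eta$ has law $\gamma$. A {\em protocol} of duration $t$ specifies the following.
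\begin{itemize}
\item {\em Transmitter:} It changes $(S_A,\eta_A)$ by Markov jumps with bounded rates, piecewise continuous in time, and by random operations at finitely many fixed times. These may depend on $M$, $S_A$ and the molecules in $Q(a,2\ell)$.
\item {\em Receiver:} It changes $(S_B,\eta_B)$ in the same way, depending on $S_B$ and the molecules in $Q(b,2\ell)$.
\end{itemize}
Thus either terminal may sense, sort, store, emit and compute, and the receiver may send feedback through the solution.

\subsection{Free energy and information}

Let $\mu_s$ be the law of $(M,S_A,S_B,\eta)$ at time $s$. As in \cite{Eckford18}, we measure communication by mutual information. Thus $I=I(M;S_B)$ at time $t$, which we assume is positive, and the rate is $R=I/t$.

Let $\Sigma$ be the total entropy production. The free energy spent is
\begin{equation}\label{eqn:G}
G=kT\big(\Sigma+D(\mu_t\|\mu_0)\big),
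\end{equation}
where $D$ is relative entropy. This is the mean work done by the two terminals when their energy functions end as they began \cite{Esposito11}.

Write $\sigma_e$ for (\ref{eqn:EP}) applied to the bond $e$, and let $\Sigma_0$ be the time integral of the sum of $\sigma_e$ over medium bonds. Since $M$ and $S_B$ are independent under $\mu_0$, we have $D(\mu_t\|\mu_0)\ge I$. Therefore
\begin{equation}\label{eqn:Landauer}
\frac GI\;\ge\;kT\Big(1+\frac{\Sigma}{I}\Big)\;\ge\;kT\Big(1+\frac{\Sigma_0}{I}\Big).
\end{equation}
We will bound $\Sigma_0/I$ from below, so the bound holds even if everything inside the terminals is free of charge.

\section{Energy per Unit Information}

Unless stated otherwise, $\varepsilon\le1/100$ in this section, and $\theta=12\varepsilon$. The letter $C$ denotes constants that depend only on $c(\cdot)$, $\ell$ and $\kappa$, and may change from line to line. They do not depend on $V$, $r$, $\varepsilon$ or the protocol. Integrals are over $s\in[0,t]$.

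Between instantaneous operations the support of $\mu_s$ can only grow, so it is constant on each of finitely many intervals. We differentiate on those intervals, and sums weighted by $\mu_s$ run over its support. We may assume $\Sigma_0<\infty$.

\subsection{Local departure from equilibrium}

Fix a time, and put $z=(m,s_A,s_B)$ and $f(z,\eta)=\mu(z,\eta)/\gamma(\eta)$. A {\em marginal on $\Lambda\subset V$} is a function
\[
F(z',\eta_\Lambda)=\mu(z',\eta_\Lambda)/\gamma(\eta_\Lambda),
\]
where $z'$ consists of some of the components of $z$. For $x\in\Lambda$, define
\begin{equation}
\beta_x(F)^2=\E_\mu\,\big\|\mu(\eta_x\in\cdot\mid z',\eta_{\Lambda\setminus x})-\gamma(\eta_x\in\cdot\mid\eta_{\Lambda\setminus x})\big\|_{\rm TV}^2\;\le\;1 .
\end{equation}
We abbreviate $\beta_x=\beta_x(f)$.

For $x\in V\setminus(A\cup B)$, let $g(x)$ be the least value of $\sum\sqrt{\sigma_e}$ along a path of medium bonds from $x$ to the outside of $V$. Put $g=0$ outside $V$. On $A$, let $g$ be constant, equal to its value at one site of the layer $|x-a|=\ell+1$, and do the same on $B$.

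Then $|g(x)-g(y)|\le\sqrt{\sigma_{xy}}$ on bonds that avoid $A\cup B$. The two layers are connected and of bounded size, so the sum of $(g(x)-g(y))^2$ over all neighbors in $\Z^3$ is at most $C\sum_e\sigma_e$, summed over medium bonds. We use the discrete Hardy inequality \cite{Rozenblum09}: for finitely supported $h$ on $\Z^3$ and any $x_0$,
\begin{equation}\label{eqn:Hardy}
\sum_x\frac{h(x)^2}{(1+|x-x_0|)^2}\le C\sum_{xy}\big(h(x)-h(y)\big)^2 .
\end{equation}
With $d(x)=\min(|x-a|,|x-b|)$, it gives
\begin{equation}\label{eqn:gbound}
\max_x g(x)^2+\sum_{d(x)\ge1}\frac{g(x)^2}{d(x)^2}\le C\sum_e\sigma_e .
\end{equation}

The next three lemmas are proved in the appendix. The first says that a site cannot be out of equilibrium without dissipation along every path to the wall.

\begin{lemma}\label{lem:path}
For $x\in V\setminus(A\cup B)$, we have $\beta_x\le Cg(x)$.
\end{lemma}

\begin{lemma}\label{lem:marginal}
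There is a symmetric nonnegative matrix $\Gamma$, with $\sum_{y:|y-x|\ge n}\Gamma_{xy}\le2\theta^n$ for all $n\ge0$, such that every marginal $F$ on $\Lambda$ satisfies
\[
\beta_x(F)\le\sum_{y\in(V\setminus\Lambda)\cup\{x\}}\Gamma_{xy}\,\beta_y \qquad (x\in\Lambda).
\]
\end{lemma}

Since $\E_\mu\,\partial_s\log F=0$, the time derivative of $\E_\mu\log F$ is a sum of contributions, one from each mechanism. A medium bond $e$ contributes
\begin{equation}
\Theta_e(F)=\sum_{z,\eta,\eta'}\mu(z,\eta)\,w_e(\eta,\eta')\log\frac{F(z',\eta'_\Lambda)}{F(z',\eta_\Lambda)} .
\end{equation}
By detailed balance, $\Theta_e(f)=-\sigma_e$.

\begin{lemma}\label{lem:flux}
For a medium bond $e$ and a marginal $F$ on $\Lambda$, both $\Theta_e(F)$ and $-\sigma_e-\Theta_e(F)$ are at most $C\sqrt{\sigma_e}\sum_{x\in e\cap\Lambda}\beta_x(F)$.
\end{lemma}

\subsection{Dissipation far from the terminals}

Let $d(e)$ be the smaller value of $d$ at the endpoints of the medium bond $e$, and define
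\begin{equation}
X(n)=\int\Big(\sum_{d(e)\ge n}\sigma_e+\sum_{d(x)\ge n}\frac{g(x)^2}{d(x)^2}\Big)ds .
\end{equation}

\begin{prop}\label{prop:decay}
There is $\alpha>0$, depending only on $c(\cdot)$, $\ell$ and $\kappa$, such that $X(n)\le Cn^{-\alpha}\Sigma_0$ for every protocol and every $n\ge1$.
\end{prop}

\begin{IEEEproof}
Take $n\ge\ell$ and $3n\le j<4n$. Let $\Lambda_j=\{x\in V:d(x)\le j\}$, and let $F_j$ be the marginal on $\Lambda_j$ that keeps all of $z$. Consider
\[
\Phi_j=\E_\mu\log(f/F_j).
\]
This is the relative entropy from equilibrium of the molecules outside $\Lambda_j$, conditional on $z$ and on the molecules inside. It is nonnegative, and it is zero at time 0. The mechanisms affect it in three ways.

First, suppose a mechanism reads only $(z,\eta_{\Lambda_j})$ and changes no site in or adjacent to $V\setminus\Lambda_j$. It leaves $\gamma(\eta_{V\setminus\Lambda_j}\mid\eta_{\Lambda_j})$ unchanged and only processes the conditioning variables. By convexity of relative entropy, it cannot increase $\Phi_j$. This covers everything the terminals do, and all bonds with $d(e)<j-\ell$.

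Second, a bond with $d(e)>j$ has $\Theta_e(F_j)=0$, so it contributes $-\sigma_e$ to the derivative. Third, each remaining bond contributes $-\sigma_e-\Theta_e(F_j)$. Integrating and using Lemma~\ref{lem:flux}, we obtain
\begin{equation}\label{eqn:balance}
\int\sum_{d(e)>j}\sigma_e\,ds\le C\int\sum_{j-\ell\le d(e)\le j}\sqrt{\sigma_e}\sum_{x\in e\cap\Lambda_j}\beta_x(F_j)\,ds .
\end{equation}

The sites $x$ on the right have $2n\le d(x)<4n$. By Lemmas~\ref{lem:path} and~\ref{lem:marginal}, $\beta_x(F_j)\le C\bar g(x)$, where
\[
\bar g(x)=\sum_{d(y)\ge2n}\Gamma_{xy}\,g(y).
\]
By Cauchy--Schwarz, $\bar g(x)^2\le2\sum_{d(y)\ge 2n}\Gamma_{xy}g(y)^2$. If $d(y)\ge8n$, then $\sum_{d(x)<4n}\Gamma_{xy}\le2\theta^{d(y)/2}\le C/d(y)^2$. Writing $\Delta X=X(n)-X(8n)$, we conclude that
\begin{equation}\label{eqn:gbar}
\frac1{n^2}\int\sum_{d(x)<4n}\bar g(x)^2\,ds\le C\Delta X+\frac C{n^2}X(8n).
\end{equation}
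Now average (\ref{eqn:balance}) over the $n$ values of $j$. Each bond appears on the right at most $\ell+1$ times, and $\sqrt{\sigma_e}\,\bar g/n\le\sigma_e+\bar g^2/n^2$. Hence
\begin{equation}\label{eqn:cacc}
\int\sum_{d(e)\ge4n}\sigma_e\,ds\le C\Delta X+\frac C{n^2}X(8n).
\end{equation}

Let $\chi$ be the function of $d(x)$ that is 0 up to $5n$, is 1 beyond $6n$, and is linear in between. Applying (\ref{eqn:Hardy}) to $\chi g$, with $x_0=a$ and with $x_0=b$, gives
\[
\sum_{d(x)\ge8n}\frac{g(x)^2}{d(x)^2}\le C\sum_{d(e)\ge4n}\sigma_e+\frac C{n^2}\sum_{5n\le d(x)\le6n}g(x)^2 .
\]
Together with (\ref{eqn:cacc}), this yields $X(8n)\le C\Delta X+Cn^{-2}X(8n)$. For $n$ above a constant, the last term can be absorbed on the left. Then $X(8n)\le C(X(n)-X(8n))$, that is,
\[
X(8n)\le\frac C{C+1}X(n).
\]
Since $X$ is nonincreasing and $X(1)\le C\Sigma_0$ by (\ref{eqn:gbound}), iteration completes the proof.
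\end{IEEEproof}

\subsection{The cost of distance}

The message has to pass through the region in which Proposition~\ref{prop:decay} allows little dissipation. This leads to our main result.

\begin{theorem}\label{thm:converse}
Let Assumption~\ref{ass:kinetics} hold, let $\varepsilon\le1/100$, and let $r\ge C$. Every protocol of rate $R$ satisfies
\begin{equation}
\frac GI\ge kT\Big(1+\frac1C\min\big\{r^\alpha,\;R\,(24\varepsilon)^{-r}\big\}\Big).
\end{equation}
In an ideal solution, $G/I\ge kT(1+r^\alpha/C)$ at every rate.
\end{theorem}

\begin{IEEEproof}
Let $n=\lfloor r/20\rfloor$ and $3n\le j<4n$, and put $\Lambda=Q(b,j)\cap V$. Let $F$ and $\bar F$ be the marginals on $\Lambda$ that keep $(m,s_B)$ and $s_B$, respectively. Then
\[
I(M;S_B,\eta_\Lambda)=\E_\mu\log(F/\bar F)+H(M).
\]
This quantity is zero at time 0 and at least $I$ at time $t$.

The transmitter and the bonds disjoint from $\Lambda$ do not change it. Mechanisms that read only $(S_B,\eta_\Lambda)$ cannot increase it, by data processing. Each remaining bond is at a distance between $j-\ell$ and $j$ from $b$. By Lemma~\ref{lem:flux}, it contributes
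\[
\Theta_e(F)-\Theta_e(\bar F)\le\sigma_e+C\sqrt{\sigma_e}\sum_{x\in e\cap\Lambda}\big(\beta_x(F)+\beta_x(\bar F)\big).
\]

Apply Lemma~\ref{lem:marginal} to these sites $x$. The sites $y$ with $d(y)\ge2n$ contribute at most $C\bar g(x)$. The other sites in the sum are within $2n$ of $a$, hence at least $r/2$ from $x$, and for them we use $\beta_y\le1$. Thus
\[
\beta_x(F)+\beta_x(\bar F)\le C\bar g(x)+4\theta^{r/2}.
\]
Average over $j$ as before, and use (\ref{eqn:gbar}). At most $Cn^3$ bonds are involved, so Cauchy--Schwarz and Proposition~\ref{prop:decay} give
\begin{equation}\label{eqn:master}
I\le CX(n)+\frac{C\theta^{r/2}}n\sqrt{n^3\,t\,\Sigma_0}\le Cr^{-\alpha}\Sigma_0+C\sqrt{r\,\theta^r\,t\,\Sigma_0}.
\end{equation}

One of the last two terms is at least $I/2$. If it is the first, as it must be when $\varepsilon=0$, then $\Sigma_0/I\ge r^\alpha/C$. Otherwise $\Sigma_0/I\ge R/(Cr\theta^r)$, and $r\theta^r\le(24\varepsilon)^r$. The theorem follows from (\ref{eqn:Landauer}).
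\end{IEEEproof}

\subsection{Attaining the Landauer energy}

The last term of (\ref{eqn:master}) cannot be removed. In a regular solution with $J\ne0$, a potential applied at $a$ shifts the equilibrium mole fraction at $b$, and no current is needed to maintain the shift. Equilibrium spin systems have been viewed as channels in \cite{Ford08,Nourhani17}. We read this channel with a reversible copying cycle of the kind used in \cite{Bennett82,Ouldridge17}.

\begin{theorem}\label{thm:landauer}
Consider a regular solution with any $J\ne0$, satisfying Assumption~\ref{ass:kinetics}. At every distance $r$, the infimum of $G/I$ over all protocols is $kT$. If moreover $|J|\le1/100$, then for every $0<R\le(|J|/C)^{12r}$ there is a protocol of rate at least $R$ with
\begin{equation}
\frac GI\le kT\Big(1+R\,\big(C/|J|\big)^{12r}\Big).
\end{equation}
\end{theorem}

\begin{IEEEproof}
{\em The protocol.} Let $M$ be a uniform bit, and let the receiver's state be a bit $Y$. With $\delta=1/100$, put
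\[
U=\delta\big(\one\{\eta_a=m\}+\one\{\eta_b=y\}\big),\qquad Z(m,y)=\E_\gamma\, e^{U},\qquad
P(y\mid m)=\frac{Z(m,y)}{Z(m,0)+Z(m,1)} .
\]
We choose the equilibrium law of $Y$ to be $p(y)=\frac12\big(P(y\mid0)+P(y\mid1)\big)$. This plays the role of matching the reservoirs to the codebook in \cite{Eckford18}.

The protocol has two stages, each of length $\tau$. It follows a continuous path of laws $\pi_s$, under all of which $M$ is uniform.
\begin{itemize}
\item In the first stage, $\pi_s(y,\eta\mid m)\propto p(y)^{1-\lambda}\gamma(\eta)e^{\lambda U}$, and $\lambda$ rises linearly from 0 to 1.
\item In the second stage, $\pi_s(y\mid m)=P(y\mid m)$ and $\pi_s(\eta\mid m,y)\propto\gamma(\eta)e^{\lambda U}$, and $\lambda$ falls linearly to 0.
\end{itemize}
Each terminal resamples each of its sites at rate 1 from its conditional law under $\pi_s$. In the first stage the receiver also resamples $Y$ in this way, and in the second it holds $Y$ fixed. The receiver's rates do not involve $M$, and the transmitter's do not involve $Y$. No medium bond touches $a$ or $b$, so all moves are reversible for $\pi_s$.

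{\em The cost.} We have $\mu_0=\pi_0$. If $\sigma$ is the total rate of entropy production, then
\begin{equation}\label{eqn:track}
\frac d{ds}D(\mu_s\|\pi_s)=-\sigma-\E_{\mu_s}\partial_s\log\pi_s .
\end{equation}
Call $M$ {\em frozen} in the first stage, and $(M,Y)$ in the second. The function $\tau\,\partial_s\log\pi_s$ is bounded, depends only on $(m,y,\eta_a,\eta_b)$, and has mean zero under $\pi_s$ given the frozen variables. We claim that
\begin{equation}\label{eqn:K}
|\E_{\mu_s}\partial_s\log\pi_s|\le K\sqrt\sigma/\tau ,
\end{equation}
with $K$ independent of $s$ and $\tau$.

For any $J$, the dynamics given the frozen variables form a compact family of finite irreducible reversible chains. Their spectral gaps are bounded below. The Poincar\'e inequality for $\sqrt{\mu_s/\pi_s}$ then bounds the mean conditional total variation distance by a multiple of $\sqrt\sigma$, which proves (\ref{eqn:K}).

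For $|J|\le1/100$ we can take $K=C$. To see this, apply the comparison theorem (\ref{eqn:Dobrushin}) to $\pi_s$ and $\mu_s$ given the frozen variables, treating $Y$ as an extra site in the first stage. The row sums are at most $0.14$. So it suffices to bound by $C\sqrt\sigma$ the mean discrepancy between the two conditional laws at each site. Outside $A\cup B$, the single-site conditional laws of $\pi_s$ are those of $\gamma$, and Lemma~\ref{lem:path} and (\ref{eqn:gbound}) apply. At a resampled site, the entropy production of the resampling is at least the conditional relative entropy, and Pinsker's inequality applies.

Integrating (\ref{eqn:track}) gives $\Sigma+D(\mu_{2\tau}\|\pi_{2\tau})\le K\sqrt{2\Sigma/\tau}$. Hence
\begin{equation}\label{eqn:slow}
\Sigma+D(\mu_{2\tau}\|\pi_{2\tau})\le2K^2/\tau .
\end{equation}
Under $\pi_{2\tau}$, the bit $Y$ has law $p$, and $\eta$ has law $\gamma$ independently of $(M,Y)$. By the chain rule and data processing,
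\[
D(\mu_{2\tau}\|\mu_0)=I+D\big(\mu_{2\tau}(Y\in\cdot)\,\|\,p\big)+\E\, D\big(\mu_{2\tau}(\eta\in\cdot\mid M,Y)\,\|\,\gamma\big)\le I+D(\mu_{2\tau}\|\pi_{2\tau}).
\]
Therefore $G\le kT(I+2K^2/\tau)$.

{\em The information.} Let $\Delta=|P(1\mid1)-P(1\mid0)|$. The matrix $Z$ is the joint law of $(\eta_a,\eta_b)$ multiplied on each side by a matrix of determinant $e^{2\delta}-1$. So $\det Z=(e^{2\delta}-1)^2\,\mathrm{Cov}_\gamma(\eta_a,\eta_b)$, and $\Delta\ge|\mathrm{Cov}_\gamma(\eta_a,\eta_b)|/C$.

If $J<0$, replace $\eta_x$ by $1-\eta_x$ on the odd sublattice. In either case we now have an attractive interaction $|J|$ with bounded site-dependent fields. Condition on all sites off a shortest path from $a$ to $b$, which has at most $3r$ steps. The conditional means of $\eta_a$ and $\eta_b$ are increasing functions of these sites, and they are nonnegatively correlated by the FKG inequality \cite{FKG71}. So the covariance is at least the mean conditional covariance.

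Conditionally, the path is a two-state Markov chain. At each step, the log-odds of the two transition probabilities into state 1 are bounded and differ by exactly $|J|$. The conditional covariance is the conditional variance of $\eta_a$ times the product of the differences between these probabilities. Thus $\Delta>0$ for every $J\ne0$, and $\Delta\ge(|J|/C)^{3r}$ when $|J|\le1/100$.

By (\ref{eqn:slow}) and Pinsker's inequality, if $\tau\ge CK^2/\Delta^2$ then the actual laws of $Y$ given $M=0$ and $M=1$ differ by at least $\Delta/2$. A second use of Pinsker's inequality gives $I\ge\Delta^2/8$. For $R\le\Delta^4/(CK^2)$ we may therefore take $\tau=\Delta^2/(16R)$. The rate is at least $R$, and
\[
G/I\le kT\big(1+256K^2R/\Delta^4\big).
\]
This proves the second statement. The first follows from (\ref{eqn:Landauer}) on letting $R\to0$.
\end{IEEEproof}

\subsection{Plain diffusion}

Under plain diffusion, a released molecule reaches the receiver with probability of order $1/r$, which suggests a cost linear in $r$. The true cost is larger.

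We find its order for terminals that, like the transmitter of \cite{Eckford18}, do not know the identity of the molecules they emit. Fix $0<c_L<c<c_H<1$; in part (b) below, constants may also depend on $c_L$ and $c_H$. A {\em reservoir terminal} lets plain diffusion run on its bonds, and acts only at its center site, at finitely many fixed times. At each such time it decides from its state whether to act. If it acts, it removes the molecule at its center and updates its state in any way, using the identity of that molecule. It then inserts an unexamined molecule from a reservoir of its choice, with mole fraction in $[c_L,c_H]$. The transmitter's choices may depend on $M$.

\begin{theorem}\label{thm:plain}
Consider plain diffusion with $Q(b,2r)\subset V$ and $r\ge C$.
\begin{enumerate}
\item[(a)] Every protocol satisfies $G/I\ge kT\,r^{1+\alpha}/C$.
\item[(b)] Over protocols with two reservoir terminals, $kT\,r^2/C\le\inf G/I\le C\,kT\,r^2$.
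\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Let $B^+=Q(b,2\ell)$. We use three standard estimates for the random walk on $\Z^3$ that crosses each bond at rate 1 \cite{Lawler10}.
\begin{itemize}
\item It hits a site at distance $n$ with probability at most $C/n$.
\item From a site with $|y-b|=j$, it reaches $B^+$ before leaving $Q(b,j)$ with probability at most $C/j^2$.
\item Started at $b$, it is at $a$ at a given time in $[r^2,2r^2]$, without having left $Q(b,2r)$, with probability at least $1/(Cr^3)$.
\end{itemize}

{\em Part (a).} We average information over a random set of sites, in the spirit of Shearer's inequality \cite{Chung86}. Take $n$, $j$ and $\Lambda=Q(b,j)$ as in the proof of Theorem~\ref{thm:converse}. For $W\subset V$, let $I_s(W)=I(M;S_B,\eta_W)$ at time $s$. Let $W^e$ be the image of $W$ under exchange of the endpoints of $e$, and let $[W]=(W\cup B^+)\cap\Lambda$.

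If $B^+\subset W\subset\Lambda$, neither terminal can increase $I_s(W)$. Mutual information is convex in the channel, so
\[
\frac d{ds}I_s(W)\le\sum_e\big(I_s(W^e)-I_s(W)\big).
\]
We have $I_s(W^e)\le I_s([W^e])$, unless $e=xy$ with $y\in W$ and $x\notin\Lambda$. In that case the excess is at most $I(M;\eta_x\mid S_B,\eta_{[W^e]})$. This is bounded by the relative entropy of $\eta_x$ from equilibrium given all other variables, and hence by $C\beta_x^2$.

Let $W_s$ be an auxiliary Markov chain that starts at $B^+$ and jumps from $W$ to $[W^e]$ at rate 1 for each $e$. The preceding bounds give
\[
\frac d{ds}\E\,I_s(W_{t-s})\le C\sum_{xy:\;y\in\Lambda,\;x\notin\Lambda}\Pr(y\in W_{t-s})\,\beta_x^2 .
\]
The function $\Pr(y\in W_s)$ solves the lattice heat equation on $\Lambda\setminus B^+$. Its initial value there is zero, and its boundary values are 1 on $B^+$ and 0 off $\Lambda$. It is therefore at most the probability of reaching $B^+$ before leaving $\Lambda$. Integrating, we obtain
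\begin{equation}\label{eqn:sphere}
I\le\frac C{r^2}\sum_{|x-b|=j+1}\int\beta_x^2\,ds .
\end{equation}
Averaging over $j$ and using Lemma~\ref{lem:path} gives $I\le CX(n)/r$. Proposition~\ref{prop:decay} now proves (a).

{\em Part (b), lower bound.} We omit the contents of the unexamined reservoirs from $z$. By convexity, this can only decrease each $\sigma_e$. Write $f_x^i$ for $f$ with $\eta_x$ set to $i$. For a large enough constant $C$, the conditions
\begin{equation}\label{eqn:cone}
f_x^1\le Cf_x^0,\qquad f_x^0\le Cf_x^1\qquad\text{for all }x\in V
\end{equation}
define a convex cone that is preserved by exchanges, wall replacements and reservoir operations. They hold at time 0, and hence at all times. Define
\[
\psi(p,q)=\frac{(p-q)^2}{\min(p,q)},\qquad v_x^2=\sum_z\E_\gamma\,\psi(f_x^0,f_x^1),
\]
with $\psi(0,0)=0$. By (\ref{eqn:cone}) and (\ref{eqn:Hellinger}), $v_x$ and $\beta_x$ agree up to constant factors. We claim that, for $x\ne a,b$ and almost every $s$,
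\begin{equation}\label{eqn:subsolution}
\frac{dv_x}{ds}\le\sum_{y\sim x}(v_y-v_x),
\end{equation}
where $v=0$ outside $V$, and that $v_x$ never jumps upward. This is a lattice analogue of the strong gradient bound in Bakry--\'Emery theory \cite{Bakry14}.

The function $\psi$ is the maximum of $(p-q)^2/p$ and $(p-q)^2/q$, so it is convex and homogeneous. By data processing, an operation that does not involve the site $x$ cannot increase $v_x$.

For a bond $xy$ inside $V$, consider the segment from $f$ to the function obtained by exchanging $\eta_x$ and $\eta_y$. In each term of $v_x^2$, the argument of $\psi$ with $\eta_x=\eta_y$ is constant along this segment, and the other argument is affine. For fixed $p>0$, the function $\sqrt{\psi(p,q)}$ equals $(q-p)/\sqrt p$ for $q\ge p$ and $pq^{-1/2}-q^{1/2}$ for $q\le p$, so it is convex in $q$. A Euclidean norm of nonnegative convex functions is convex. Thus $v_x$ is convex along the segment, and its value at the far end is $v_y$. Its initial slope is therefore at most $v_y-v_x$.

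A wall bond at $x$ shrinks $f_x^1-f_x^0$ at rate 1 and does not decrease $\min(f_x^0,f_x^1)$, so it contributes at most $-v_x$. Since $\psi$ is continuously differentiable for positive arguments, these contributions add when $v_x>0$. Between operations $v_x$ is locally Lipschitz, so its derivative vanishes at almost every time at which $v_x=0$. This proves the claim.

Let $\zeta$ be the time at which a walk from $x$, killed outside $V$, hits $\{a,b\}$, and let $\xi$ be the site it hits. Since $v=0$ at time 0, the maximum principle gives $v_x(s)\le\E[v_\xi(s-\zeta);\,\zeta\le s]$. By Minkowski's inequality,
\[
\int v_x^2\,ds\le\frac C{d(x)^2}\int(v_a^2+v_b^2)\,ds\le\frac{C\,\Sigma}{d(x)^2}.
\]
The last step uses Lemma~\ref{lem:path} and (\ref{eqn:gbound}) with every bond counted as a medium bond, which is allowed because plain diffusion runs on all of them. Substituting in (\ref{eqn:sphere}) gives $I\le C\Sigma/r^2$.

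{\em Part (b), upper bound.} Let $M$ be a uniform bit, and let $N\ge4r^2$. The transmitter prepares $N$ independent molecules at mole fraction $c_L$ or $c_H$, according to $M$, at a cost of at most $CNkT$. At $N$ consecutive integer times, it swaps one of them with the molecule at $a$. At the same times, the receiver swaps an equilibrium molecule with the one at $b$, and keeps what it removes. The swaps are permutations that preserve $\mu_0$. Neither they nor diffusion change $\Sigma+D(\mu_s\|\mu_0)$, so $G\le CNkT$.

Trace each collected molecule backward through the exchanges until it was inserted by a terminal, entered at the wall, or was present at the start. Let $N_a$ be the number inserted by the transmitter. Given the exchanges and $M$, the collected molecules are independent. Of them, $N_a$ have mean $c_L$ or $c_H$, and the others have mean $c$.

A backward path is a random walk from $b$, which we observe at integer times. Let $\rho$ be the probability that it is seen at $a$ within $2r^2$ steps, before it is seen again at $b$ or leaves $V$. Its expected number of visits to $a$ within $2r^2$ steps, before leaving $V$, is at least $1/(Cr)$. Splitting at the first visit to $a$ and the last earlier visit to $b$, and using transience, bounds the same expectation by $C\rho$. Hence $\E N_a\ge\rho N/2\ge N/(Cr)$.

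The events that different paths end at $a$ are negatively correlated, by the usual argument for exclusion processes \cite{Liggett85}. Indeed, let $\varphi(x,s)$ be the probability that one path from $(x,s)$ ends at $a$. The product of the values of $\varphi$ along two independent paths is a martingale. For two paths driven by the same exchanges, its drift is lower by $(\varphi(x,s)-\varphi(y,s))^2$ when they occupy neighbors $x,y$, and is otherwise the same. So the product is a supermartingale, and $\mathrm{Var}\,N_a\le\E N_a\le N$.

Given $M$, the number of solute molecules collected thus has variance at most $2N$, and its two conditional means differ by at least $N/(Cr)$. Take $N$ to be a large constant times $r^2$. By Chebyshev's inequality, a threshold test finds $M$ with error probability at most $1/4$. Then $I\ge1/C$ and $G/I\le C\,kT\,r^2$.
\end{IEEEproof}

\section{Discussion and Conclusion}

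For regular solutions on the three-dimensional lattice, Theorems~\ref{thm:converse} and~\ref{thm:landauer} decide whether the conclusion of \cite{Eckford18} survives diffusion. At large distance, the Landauer energy can be approached if and only if the solution is not ideal. No choice of reactions or catalysts within Assumption~\ref{ass:kinetics} rescues an ideal solution, while an arbitrarily weak interaction does. The price is time: for $0<|J|\le1/100$ and large $r$, the supremum of the rates at which $G/I\le2kT$ lies between $(|J|/C)^{12r}$ and $C(24|J|)^r$.

Several questions remain. The exponent $\alpha$ is not explicit, and we have not proved the $r^2$ law for terminals that can select molecules by identity. Theorem~\ref{thm:converse} requires weak interactions, and says nothing about solutions near a critical point, where correlations decay slowly. Finally, our protocols follow an external clock whose cost is not counted. Counting it could raise the achievable costs, but would leave the lower bounds intact.

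\appendix

Write $\|h\|^2=\sum_z\E_\gamma h^2$, with $z'$ in place of $z$ for a marginal. Let $\nabla_{x,i}h$ be the change in $h$ when $\eta_x$ is set to $i$. Let $\nabla_{xy}h$ be its change when $\eta_x$ and $\eta_y$ are exchanged.

The single-site conditional probabilities of $\gamma$ are at least $1/C$. For such a law $q$ and any other law $p$, the quantities $\|p-q\|_{\rm TV}^2$ and $\sum_{i,j}q_j(\sqrt{p_i/q_i}-\sqrt{p_j/q_j})^2$ are both comparable to the squared Hellinger distance. Averaging over the conditioning variables gives
\begin{equation}\label{eqn:Hellinger}
\beta_x(F)/C\le\sum_i\|\nabla_{x,i}\sqrt F\|\le C\beta_x(F).
\end{equation}
Below, a prime on $f$ or $F$ denotes its value at $\eta'$. The inequality $(p-q)\log(p/q)\ge4(\sqrt p-\sqrt q)^2$ gives
\begin{equation}\label{eqn:Dirichlet}
\sum_{z,\eta,\eta'}\gamma(\eta)w_e(\eta,\eta')\big(\sqrt f-\sqrt{f'}\big)^2\le\sigma_e/2 .
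\end{equation}

\subsection{Proof of Lemma~\ref{lem:path}}

We need a moving particle lemma, of the kind proved for Gibbs measures by Spohn and Yau \cite{Spohn95}. For a self-avoiding path $x_0,\dots,x_n$ in $V$ and any $h$, we show that
\begin{equation}\label{eqn:moving}
\|\nabla_{x_0x_n}h\|\le C\sum_{i=1}^n\|\nabla_{x_{i-1}x_i}h\| .
\end{equation}
Shift $u$ so that $-\varepsilon\le u\le0$. Removing the interactions on the bonds at $x_0$ and $x_n$ changes all norms by bounded factors, so we may assume that this has been done.

Following \cite{Edwards88}, given $\eta$, declare each bond $xy$ inside $V$ open, independently, with probability $1-e^{u(\eta_x,\eta_y)}\le\varepsilon$. The joint law of $\eta$ and the open set $O$ is proportional to
\[
\prod_xc(\eta_x)\prod_{xy\in O}\big(e^{-u(\eta_x,\eta_y)}-1\big).
\]
Call a site free if it lies on no open bond. The sites $x_0$ and $x_n$ are always free. Given $O$, the law of $\eta$ is invariant under permutations of the free sites.

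Let $E_{ij}$ be the event that $x_i$ and $x_j$ are consecutive free sites on the path. The exchange of $x_0$ and $x_n$ is a product of exchanges of consecutive free sites, each used at most twice. Apply the triangle inequality given $O$, and then Minkowski's inequality in $O$, to get
\[
\|\nabla_{x_0x_n}h\|\le2\sum_{i<j}\Big(\max_\eta\Pr(E_{ij}\mid\eta)\Big)^{1/2}\|\nabla_{x_ix_j}h\| .
\]

Put $L=j-i$. On $E_{ij}$, none of the $L-1$ intermediate sites is free. At least half of them lie on one sublattice, and these share no bonds. Hence $\Pr(E_{ij}\mid\eta)\le(6\varepsilon)^{(L-1)/2}$.

The exchange of $x_i$ and $x_j$ is a product of $2L-1$ exchanges of neighbors, each of which changes $\gamma$ by a factor of at most $e^{10\varepsilon}$. Hence
\[
\|\nabla_{x_ix_j}h\|\le2e^{10\varepsilon L}\sum_{i<l\le j}\|\nabla_{x_{l-1}x_l}h\| .
\]
Each bond of the path occurs in at most $L$ pairs of length $L$. The series $\sum_{L\ge1}L(6\varepsilon)^{(L-1)/4}e^{10\varepsilon L}$ is bounded for $\varepsilon\le1/100$, which proves (\ref{eqn:moving}).

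Now take a self-avoiding path that attains $g(x)$ and leaves $V$ only in its last step, from a site $y$. Setting $\eta_x$ to $i$ is the same as exchanging $x$ and $y$, setting $\eta_y$ to $i$, and exchanging again. Each of these maps sends $\gamma$ to a measure at most $C\gamma$, so
\[
\|\nabla_{x,i}\sqrt f\|\le C\|\nabla_{xy}\sqrt f\|+C\|\nabla_{y,i}\sqrt f\| .
\]
By (\ref{eqn:moving}), (\ref{eqn:Dirichlet}) and Assumption~\ref{ass:kinetics}(iii), the right side is at most $Cg(x)$. The lemma follows from (\ref{eqn:Hellinger}).

\subsection{Proof of Lemma~\ref{lem:marginal}}

We use Dobrushin's comparison theorem \cite[Thm.~8.20]{Georgii11}. Let $\nu$ be a positive law on a finite product space. Suppose that changing coordinate $y$ changes the conditional law of coordinate $x$ by at most $P_{xy}$ in total variation, where $P$ has row sums less than 1. Then, for any law $\nu'$ and any function $h$,
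\begin{equation}\label{eqn:Dobrushin}
|\E_\nu h-\E_{\nu'}h|\le\sum_{x,y}\mathrm{osc}_x(h)\,\Gamma_{xy}\,\E_{\nu'}\big\|\nu(\eta_y\in\cdot\mid\text{rest})-\nu'(\eta_y\in\cdot\mid\text{rest})\big\|_{\rm TV}.
\end{equation}
Here $\Gamma=\sum_{n\ge0}P^n$, and $\mathrm{osc}_x(h)$ is the largest change in $h$ caused by changing coordinate $x$.

Under $\gamma$, changing one neighbor multiplies a conditional probability by a factor between $e^{-2\varepsilon}$ and $e^{2\varepsilon}$. We may thus take $P_{xy}=2\varepsilon$ for neighbors, and zero otherwise. The row sums are at most $\theta\le0.12$, so $\Gamma$ has the stated decay. Restricting $P$ to a subset of sites can only decrease $\Gamma$.

Apply (\ref{eqn:Dobrushin}) on $(V\setminus\Lambda)\cup\{x\}$, with $\nu=\gamma(\cdot\mid\eta_{\Lambda\setminus x})$ and $\nu'=\mu(\cdot\mid z,\eta_{\Lambda\setminus x})$, to indicator functions of $\eta_x$. Taking $L^2(\mu)$ norms and using the inequalities of Minkowski and Jensen proves the lemma when $z'=z$. Omitting components of $z$ can only decrease $\beta_x(F)$, by convexity.

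\subsection{Proof of Lemma~\ref{lem:flux}}

Let $\sum^*$ denote the sum over triples $(z,\eta,\eta')$ with $f>f'$, weighted by $\gamma(\eta)w_e(\eta,\eta')$. By detailed balance,
\[
\Theta_e(F)=\sum\nolimits^*(f-f')\log\frac{F'}F,\qquad
-\sigma_e-\Theta_e(F)=\sum\nolimits^*(f-f')\log\frac{f'F}{fF'} .
\]
We have $f-f'\le2\sqrt f(\sqrt f-\sqrt{f'})$. From $\log q\le2(\sqrt q-1)$ and $f'<f$, we also have
\[
\log\frac{F'}F\le\frac{2|\sqrt{F'}-\sqrt F|}{\sqrt F},\qquad
\log\frac{f'F}{fF'}\le2\sqrt{\frac{f'}f}\;\frac{|\sqrt{F'}-\sqrt F|}{\sqrt{F'}} .
\]
The two summands are therefore at most $4(\sqrt f-\sqrt{f'})|\sqrt{F'}-\sqrt F|$ times $\sqrt{f/F}$ and $\sqrt{f'/F'}$, respectively. Apply Cauchy--Schwarz, (\ref{eqn:Dirichlet}), the symmetry of the weights, and $w_e\le1$. Both sums are at most
\[
C\sqrt{\sigma_e}\,\Big(\sum_{z,\eta}\gamma(\eta)\frac fF\sum_{\eta'}\big(\sqrt{F'}-\sqrt F\big)^2\Big)^{1/2},
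\]
where $\eta'$ ranges over the configurations that agree with $\eta$ off $e$.

The inner sum depends only on $(z',\eta_\Lambda)$. Summing out the other variables replaces $f/F$ by 1. Finally, $\eta'_\Lambda$ is reached from $\eta_\Lambda$ by at most two single-site changes, each of which sends $\gamma$ to a measure at most $C\gamma$. By (\ref{eqn:Hellinger}), the last factor is at most $C\sum_{x\in e\cap\Lambda}\beta_x(F)$, as required.

\end{document}
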